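\documentclass{amsart}
\usepackage{amssymb,bm,mathrsfs,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Ss}{\mathscr S}
\newcommand{\tria}{\mathcal T}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title[Operator preconditioning on anisotropic triangles]{Operator preconditioning with one ansatz space: sharp limits on anisotropic triangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study preconditioners $\bm R^\top\bm B\bm R$ for operators of order $-2s$, $0<s<1$, where $\bm B$ discretizes an opposite order operator on the same space of continuous piecewise polynomials. On shape regular meshes a diagonal $\bm R$ can suffice. We show that no local $\bm R$ suffices when a surface mesh contains an $n\times n$ block of bisected rectangles of aspect ratio $n$, as edge-graded meshes do. For linear elements we assume that the diagonals alternate. If $\bm R$ has stencil radius $r$, then the condition number is at least of order $(n/r)^{2s(1-s)}$. The exponent rises to $s(2-s)$ for symmetric positive definite $\bm R$, and to $2s$ if $\bm R^{-1}$ is local instead. A symmetric positive definite $\bm R$ that is composed of local matrices and their inverses needs order $\log n$ of them to be uniform. For degree three and higher, all four orders are attained on a model mesh.
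\end{abstract}

\maketitle

\section{Introduction}
We ask how much of the `simplest case' of operator preconditioning \cite{SvV21} survives without shape regularity of the mesh.

Let $\Gamma$ be the boundary of a Lipschitz polyhedron, or a flat torus, and fix $s\in(0,1)$ and $\ell\geq1$. For a conforming triangulation $\tria$ of $\Gamma$, let $\Ss$ be the space of continuous piecewise polynomials of degree $\ell$, with the usual nodal basis $\Phi$. Let $\bm A$ and $\bm B$ be symmetric positive definite (SPD) matrices with
\[
\bm v^\top\bm A\bm v\eqsim\|v\|_{H^{-s}(\Gamma)}^2,\qquad
\bm v^\top\bm B\bm v\eqsim\|v\|_{H^{s}(\Gamma)}^2\qquad(v=\bm v^\top\Phi).
\]
The standard example, with $s=\frac12$, is given by the single layer operator and the stabilized hypersingular operator. For an invertible \emph{scaling matrix} $\bm R$, we consider the spectral condition number
\[
\kappa(\bm R):=\kappa_S(\bm R^\top\bm B\bm R\bm A)=\kappa_S(\bm R\bm A\bm R^\top\bm B).
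\]

Stevenson and van Veneti\"e \cite{SvV21} proved that $\kappa(\bm R)\lesssim1$ on uniformly shape regular meshes when $\bm R^{-1}$ is the lumped mass matrix (whose diagonal entries have to be nonzero). For positive entries this means that, in a rescaled basis, each of the two stiffness matrices preconditions the other. To reduce the constant, they proposed to take for $\bm R$ a few Richardson steps for the mass matrix.

Edge singularities, however, call for meshes with unbounded aspect ratios \cite{vPS90}. One may hope to handle these by a better local $\bm R$, or by a better local basis. We show that this is impossible, and determine the loss.

A matrix $\bm X$, indexed by the nodes, has \emph{radius} $r\geq 1$ if $\bm X_{\nu\nu'}\neq0$ implies that $\nu$ and $\nu'$ are joined by a chain of $r$ closed triangles, each of which intersects the next. It has \emph{total radius} $k$ if it is given by a formula of sums, products and inverses of matrices whose radii, counted at every occurrence, add up to at most $k$. The entries are unrestricted, and may depend on $\tria$, $\bm A$ and $\bm B$.

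We say that $\tria$ contains an \emph{$n$-block} if on some flat rectangle it arises from a tensor grid by drawing one diagonal in each cell, where the grid has $\eqsim n$ columns of widths $\eqsim h$ and $\eqsim n$ rows of heights $\eqsim nh$. For $\ell\geq2$ the diagonals are arbitrary. For $\ell=1$ we require that their direction alternates along each row. Nothing is assumed about the rest of the mesh. In the presence of an $n$-block we prove the following bounds.
\begin{center}
\begin{tabular}{lll}
\toprule
Scaling matrix & $\kappa(\bm R)\gtrsim$ & Theorem\\
\midrule
$\bm R$ has radius $r$ & $(n/r)^{2s(1-s)}$ & \ref{thm:local}\\
$\bm R^{-1}$ has radius $r$ & $(n/r)^{2s}$ & \ref{thm:inverse}\\
$\bm R$ is SPD and has radius $r$ & $(n/r)^{s(2-s)}$ & \ref{thm:spd}\\
$\bm R$ is SPD and has total radius $k$ & $(k^{-1}\log n)^2$ & \ref{thm:rank}\\
\bottomrule
\end{tabular}
\end{center}
For $\ell\geq3$, on a uniform mesh of the torus, we construct matrices that attain the first three bounds for all $r$ between a constant and $n$. We also construct an SPD matrix of total radius $O(\log n)$ with $\kappa(\bm R)\lesssim1$. For $\ell=1$, the first bound is supplemented by $n^{2s}/r^2$, which is stronger for fixed $r$.

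The cause is a mismatch of dimensions. Let $x$ be the direction in which the cells are thin. The functions in $\Ss$ that are cheap in $H^s$ hardly depend on $x$, and so are essentially piecewise polynomials of degree $\ell$ in $y$. The $H^{-s}$-norm mainly sees the integral of a function over $x$. Because of the slanted edges, this integral has degree $\ell+1$. Thus $\bm A$ has more slowly varying modes than $\bm B$, and on the surplus modes $\bm R$ itself has to act as a derivative of order $s$.

The analyses of operator preconditioning in \cite{SW98,BC07,SvV19,SvV20,GSU21}, for which \cite{Hip06} provides the abstract framework, concern shape regular meshes. On anisotropic meshes, Graham and McLean \cite{GM06} bounded the spectrum of boundary element matrices with and without diagonal scaling, but with no opposite order operator. Kopteva \cite{Kop18} showed that on such meshes the pointwise accuracy of finite elements can drop, for linears depending on the pattern of the diagonals. The difficulty of matching a zero of fractional order by a band matrix is familiar from Toeplitz preconditioning, see e.g.~\cite{NSV16}; our lower bounds do not assume translation invariance. We know of no earlier lower bound for operator preconditioning on anisotropic meshes that holds for all local scaling matrices.

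\subsection{Notation}
We set $H^s(\Gamma):=[L_2(\Gamma),H^1(\Gamma)]_{s,2}$ and $H^{-s}(\Gamma):=H^s(\Gamma)'$, with norms $\|\cdot\|_{\pm s}$. By $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ we denote the norm and scalar product of $L_2$, in one or two variables.

A block is assumed to lie in a fixed compact subset of a fixed isometric chart of $\Gamma$, for example two adjacent faces that are unfolded into the plane. Constants hidden in $\lesssim$, $\gtrsim$ and $\eqsim$ depend only on $\Gamma$, this chart and subset, $s$, $\ell$, and the constants in the assumptions on $\bm A$, $\bm B$ and the block. The letters $c$ and $C$ stand for sufficiently small and sufficiently large constants of this kind.

\section{Lower bounds in the presence of a block}
Throughout this section, $\tria$ contains an $n$-block, and $\kappa:=\kappa(\bm R)$. Since $\kappa\geq1$, we may assume that $n\geq C$ and, where a radius $r$ occurs in a statement, that $r\leq cn$.

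\subsection{Operator preconditioning}
The matrix $\bm R$ represents an operator $R\colon\Ss'\to\Ss$. For $g\in\Ss'$, let $\bm g:=g(\Phi)$ and $\|g\|_*:=\sup_{0\neq v\in\Ss}g(v)/\|v\|_{-s}$. The eigenvalues of $\bm R^\top\bm B\bm R\bm A$ are the stationary values of
\[
\frac{\bm g^\top\bm R^\top\bm B\bm R\bm g}{\bm g^\top\bm A^{-1}\bm g}\eqsim\frac{\|Rg\|_s^2}{\|g\|_*^2}.
\]
After multiplying $\bm R$ by a positive number, we therefore have
\begin{equation}\label{eq:R}
\kappa^{-1/2}\|g\|_*\lesssim\|Rg\|_s\leq\|g\|_*\qquad(g\in\Ss').
\end{equation}
For $u\in L_2(\Gamma)$, we write $Ku:=R(\langle u,\cdot\rangle)$ and $\|u\|_*:=\|\langle u,\cdot\rangle\|_*$. For $u,v\in\Ss$, we write $d(u,v):=\bm u^\top\bm R^{-1}\bm v$. Then \eqref{eq:R} gives
\begin{align}
\kappa^{-1/2}\|u\|_*&\lesssim\|Ku\|_s\leq\|u\|_s&&(u\in H^s(\Gamma)),\label{eq:K}\\
\|u\|_{-s}&\leq\sup_{0\neq v\in\Ss}\frac{d(u,v)}{\|v\|_s}\lesssim\kappa^{1/2}\|u\|_{-s}&&(u\in\Ss).\label{eq:d}
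\end{align}

\subsection{Norms and marginals}
Let $Q=X\times[y_0,y_m]$ be the block, with grid lines $x=x_i$ and $y=y_j$. Row $j$ lies between $y_{j-1}$ and $y_j$. We put $W:=nh$, so that both $|X|$ and the row heights are $\eqsim W$. We fix a function $\zeta(x)$ with $0\leq\zeta\leq1$ and $|\zeta'|\lesssim W^{-1}$ that is supported in the middle third of $X$ and equals one on its middle quarter $X_0$.

The nodes in $Q$ form a tensor lattice with $\ell m+1$ horizontal lines. For $v\in\Ss$ and an abscissa $x$ of this lattice, let $\bm v(x)\in\R^{\ell m+1}$ collect the nodal values above $x$. For intervals $I\subset X$, always of length at least $Ch$, we define by summation over such abscissae
\[
\|v\|_{0,I}^2:=hW\sum_{x\in I}|\bm v(x)|^2,\qquad
|v|_{s,I}^2:=h^2W\sum_{x\neq x'\in I}\frac{|\bm v(x)-\bm v(x')|^2}{|x-x'|^{1+2s}}.
\]
Let $\chi\cdot v$ stand for the nodal values $\chi(x)\bm v(x)$. The following facts are immediate from the definitions.
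\begin{itemize}
\item[(N1)] If $\sum_{x\in I}\bm v(x)=0$, or if $\bm v$ vanishes on a fixed fraction of $I$, then $\|v\|_{0,I}\lesssim|I|^s|v|_{s,I}$.
\item[(N2)] $|\chi\cdot v|_{s,I}\lesssim\|\chi\|_{L_\infty(I)}|v|_{s,I}+|I|^{1-s}\|\chi'\|_{L_\infty(I)}\|v\|_{0,I}$.
\item[(N3)] For $\delta\gtrsim h$, the pairs with $|x-x'|\geq\delta$ contribute $\lesssim\delta^{-2s}\|v\|_{0,X}^2$ to $|v|_{s,X}^2$.
\end{itemize}
The \emph{marginal} of a function $v$ that is supported in $Q$ is $(\mar v)(y):=\int v(x,y)\,dx$.

\begin{lemma}\label{lem:norms}
\textup{(a)} For $v\in\Ss$ it holds that $|v|_{s,X}\lesssim\|v\|_s$. If $v$ is supported in $Q$, with $x$ confined to the middle half of $X$, then also $\|v\|_s\lesssim|v|_{s,X}$.

\textup{(b)} Let $v_b\in L_2(\Gamma)$ have zero marginals and be supported in $I_b\times[y_0,y_m]$, where the intervals $I_b\subset X$ have lengths at most $L$ and bounded overlap. Then $\|\sum_bv_b\|_{-s}^2\lesssim L^{2s}\sum_b\|v_b\|^2$.
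\end{lemma}
\begin{proof}
Let
\[
[u]_I^2:=\int_{y_0}^{y_m}\!\!\int_I\int_I\frac{|u(x,y)-u(x',y)|^2}{|x-x'|^{1+2s}}\,dx\,dx'\,dy.
\]
Localization to the chart gives $[u]_X\lesssim\|u\|_s$ for all $u\in H^s(\Gamma)$.

(a) Consider two cells in the same row, in columns $i$ and $i'$. Their contribution to $[v]_X^2$ is equivalent to $h^{1-2s}W(1+|i-i'|)^{-1-2s}$ times the sum of $|v(x,y)-v(x',y)|^2$ over the nodes $(x,y)$ of the first and $(x',y)$ of the second cell. Indeed, after scaling to one of finitely many reference configurations, both are quadratic forms on a finite dimensional space. Both vanish exactly when $v$ is one and the same function of $y$ on the two cells. By summation, $[v]_X\eqsim|v|_{s,X}$, which proves the first claim.

Under the support condition we have $W^{-s}\|v\|\lesssim[v]_X$. The $x$-part of the $H^s(\R^2)$-seminorm of $v$ is $\lesssim[v]_X+W^{-s}\|v\|$. By the inverse inequality, its $y$-part is $\lesssim\|v\|^{1-s}\|\partial_yv\|^s\lesssim W^{-s}\|v\|$.

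(b) In $\langle u,v_b\rangle$ we may subtract from $u$ its mean over $x\in I_b$. Hence $|\langle u,v_b\rangle|\lesssim L^s[u]_{I_b}\|v_b\|$, whereas $\sum_b[u]_{I_b}^2\lesssim\|u\|_s^2$.
\end{proof}

The next lemma expresses the mismatch of dimensions. Let $j_0:=\lceil m/(16\ell)\rceil$.

\begin{lemma}\label{lem:mar}
There is a space $F$ of continuous piecewise polynomials in $y$ of degree $\ell+1$, supported in $[y_{j_0},y_{m-j_0}]$, with
\[
\dim F\geq\ell m+1+m/4,
\]
such that for each interval $I\subset X$ with $|I|\geq Ch$ there is a linear $E_I\colon F\to\Ss$ with
\[
\supp E_If\subset I\times[y_{j_0},y_{m-j_0}],\qquad\mar E_If=f,\qquad\|E_If\|\lesssim|I|^{-1/2}\|f\|.
\]
\end{lemma}
\begin{proof}
Let $t\in[0,1]$ be the scaled $y$-coordinate in a row, $\Lambda_j$ the hat function at $y_j$, and $\phi_{ij}$ the piecewise \emph{linear} hat function at $(x_i,y_j)$. On a cell of width $w$, integration over $x$ gives the following results.
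\begin{itemize}
\item For a vertex of the cell, $\phi_{ij}$ gives $\frac w2(\Lambda_j\pm t(1-t))$, with the plus sign when the diagonal ends in that vertex.
\item The product of the two hats at the ends of the diagonal gives $\frac w2t(1-t)$.
\item For a horizontal side of the cell, $\phi_{ij}\phi_{i+1,j}$ gives $\frac w6\Lambda_j^3$.
\end{itemize}

Let $\ell\geq2$. We multiply the two products by polynomials of degree $\ell-2$ in $t$ and by $\Lambda_j^{\ell-2}$, respectively. It follows that the row bubbles $t^\alpha(1-t)$ $(1\leq\alpha<\ell)$, the hats $\Lambda_j$, and $g_j:=\Lambda_j^{\ell+1}$ are marginals of local functions from $\Ss$.

For $\ell=1$, let $\hat\phi_{ij}:=2\phi_{ij}/(x_{i+1}-x_{i-1})$. Because the diagonals alternate,
\begin{equation}\label{eq:lin}
\mar\hat\phi_{ij}=\Lambda_j+(-1)^ig_j,\qquad g_j:=b_{j+1}-b_j,
\end{equation}
where $b_j$ equals $\pm t(1-t)$ on row $j$, with a sign that depends only on $j$, and is zero elsewhere. So $\Lambda_j$ and $g_j$ are the marginals of $\frac12(\hat\phi_{ij}+\hat\phi_{i+1,j})$ and $\frac{(-1)^i}2(\hat\phi_{ij}-\hat\phi_{i+1,j})$.

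In both cases, let $F$ be spanned by those row bubbles, hats, and $g_j$ with \emph{odd} $j$, that are supported in $[y_{j_0},y_{m-j_0}]$. Their number is at least $(\ell+\frac12)(m-2j_0)-2\geq\ell m+1+m/4$. On each row at most one of these $g_j$ is nonzero, and it has exact degree $\ell+1$ there. So the spanning functions are locally linearly independent, and form an $L_2$-stable basis.

Within any three consecutive columns, each basis function is the marginal of a function from $\Ss$ that is supported in the same rows and is bounded by $Ch^{-1}$. This defines $E_I$ for three columns, with norm $\lesssim h^{-1/2}$. For general $I$, we average over $\eqsim|I|/h$ disjoint triples of columns.
\end{proof}

We record two estimates for $f\in F$. Let $\chi$ be supported in a subinterval of $X$ of length $L$, with $|\chi|+L|\chi'|\lesssim1$. Then the interpolation inequality between $L_2$ and $H^1$ gives
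\begin{equation}\label{eq:bump}
\|\chi\otimes f\|_s\lesssim L^{1/2-s}\|f\|.
\end{equation}
If $I$ and $I'$ have lengths $\eqsim L$ and distance $\lesssim L$, then Lemma~\ref{lem:norms}(b) gives
\begin{equation}\label{eq:dipole}
\|E_If-E_{I'}f\|_{-s}\lesssim L^{s-1/2}\|f\|.
\end{equation}

\subsection{Local scaling matrices}
Let $\delta:=Crh$. If $\bm R$ has radius $r$, then $K$ enlarges the supports of the functions considered below by less than $\delta$ in the $x$-direction, and by at most $r+2<j_0$ rows in the $y$-direction.

\begin{theorem}\label{thm:local}
If $\bm R$ has radius $r$, then $\kappa(\bm R)\gtrsim(n/r)^{2s(1-s)}$.
\end{theorem}
\begin{proof}
Let $L:=W^s\delta^{1-s}$. Since $r\leq cn$, both $L/\delta$ and $W/L$ are large. We first find a profile $f$ whose response is small on an interval of length $L$, and then cut it off at that scale.

For $f\in F$, let $z_f:=K(\zeta\otimes f)$. By Lemma~\ref{lem:norms}, \eqref{eq:K} and \eqref{eq:bump}, we have $|z_f|_{s,X}^2\lesssim W^{1-2s}\|f\|^2$. The interval $X_0$ contains $\eqsim W/L$ disjoint intervals of length $L$. So for one of them, say $I$, the quadratic form $f\mapsto|z_f|_{s,I}^2$ has trace $\lesssim nLW^{-2s}$. The $\ell m+1$ conditions $\sum_{x\in I}\bm z_f(x)=0$ define a subspace of $F$ of dimension at least $m/4$. This subspace therefore contains an $f$ with $\|f\|=1$ for which, using (N1), $z:=z_f$ satisfies
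\begin{equation}\label{eq:z}
|z|_{s,I}^2+L^{-2s}\|z\|_{0,I}^2\lesssim LW^{-2s}.
\end{equation}

Let $\chi$ be supported in the middle third of $I$ and equal to one on its middle ninth, with $|\chi|+L|\chi'|\lesssim1$. Put $u:=\chi\otimes f$. By (N2), (N3) and \eqref{eq:z}, $|\chi\cdot z|_{s,X}^2\lesssim LW^{-2s}$.

To estimate $e:=Ku-\chi\cdot z$, consider those intervals $J=[a-\delta,a+\delta]$, $a\in\delta\mathbb Z$, that meet its support. There are $\lesssim L/\delta$ of them, and they lie well inside $I$. Let $\chi_a$ equal one for $|x-a|\leq2\delta$ and zero for $|x-a|\geq3\delta$, with $|\chi_a|+\delta|\chi_a'|\lesssim1$. The functions $\chi-\chi(a)\zeta$ and $\chi_a(\chi-\chi(a))$ agree for $|x-a|\leq2\delta$. By the locality of $K$, at the abscissae in $J$ we thus have
\[
e=e_a-(\chi-\chi(a))\cdot z,\qquad e_a:=K\big(\chi_a(\chi-\chi(a))\otimes f\big).
\]
From \eqref{eq:bump} we get $\|e_a\|_s\lesssim(\delta/L)\delta^{1/2-s}$. Since $e_a$ vanishes for $|x-a|\geq4\delta$, (N1) and (N2) yield
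\[
|e|_{s,J}+\delta^{-s}\|e\|_{0,J}\lesssim\frac\delta L\Big(\delta^{1/2-s}+|z|_{s,J}+\delta^{-s}\|z\|_{0,J}\Big).
\]
Any two points at distance at most $\delta$ lie in a common interval $[a-\delta,a+\delta]$. Squaring and summing, and using (N3) and \eqref{eq:z}, we find
\[
|e|_{s,X}^2\lesssim\delta^{2-2s}L^{-1}+(\delta/L)^{2-2s}LW^{-2s}\lesssim LW^{-2s},
\]
where the last step uses the choice of $L$. By Lemma~\ref{lem:norms}(a), $\|Ku\|_s^2\lesssim LW^{-2s}$.

On the other hand, let $I_1$ be the middle ninth and $I_2$ the left third of $I$. Then $\langle u,E_{I_1}f-E_{I_2}f\rangle=1$, so that $\|u\|_*^2\gtrsim L^{1-2s}$ by \eqref{eq:dipole}. Now \eqref{eq:K} gives $\kappa\gtrsim(W/L)^{2s}=(W/\delta)^{2s(1-s)}$.
\end{proof}

The next theorem applies to every local duality pairing, and in particular to the lumped and the consistent mass matrix.

\begin{theorem}\label{thm:inverse}
If $\bm R^{-1}$ has radius $r$, then $\kappa(\bm R)\gtrsim(n/r)^{2s}$.
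\end{theorem}
\begin{proof}
Choose $N\eqsim W/\delta$ disjoint intervals $I_b=a_b+[0,9\delta]$ in $X_0$. Let $E_b$ and $E_b'$ be the maps from Lemma~\ref{lem:mar} for $a_b+[3\delta,4\delta]$ and $a_b+[7\delta,8\delta]$. For $f\in F$ we can write
\[
d(E_bf,v)=\sum_x\bm g_{b,f}(x)^\top\bm v(x)\qquad(v\in\Ss),
\]
where $\bm g_{b,f}$ vanishes outside $a_b+[2\delta,5\delta]$ and on the two outermost horizontal lines of $Q$. The space $F_b:=\{f\in F:\sum_x\bm g_{b,f}(x)=0\}$ has dimension at least $m/4$.

Given $v\in\Ss$, let $\bar{\bm v}$ be the mean of $\bm v(x)$ over $I_b$. Let $\chi_b$ equal one on $a_b+[2\delta,5\delta]$ and zero outside $a_b+[\delta,6\delta]$, with $|\chi_b|+\delta|\chi_b'|\lesssim1$. Define $v_b\in\Ss$ by the values $\chi_b(x)(\bm v(x)-\bar{\bm v})$ at the interior nodes of $Q$, and by zero at all other nodes. By Lemma~\ref{lem:norms}(a) and (N1)--(N3), $\|v_b\|_s\lesssim|v|_{s,I_b}$.

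For $f\in F_b$ we have $d(E_bf,v)=d(E_bf,v_b)$ and $d(E_b'f,v_b)=0$. So \eqref{eq:d} and \eqref{eq:dipole} show that
\begin{equation}\label{eq:piece}
|d(E_bf,v)|=|d(E_bf-E_b'f,v_b)|\lesssim\kappa^{1/2}\delta^{s-1/2}\|f\|\,|v|_{s,I_b}.
\end{equation}

Let $P_b$ be the orthogonal projector in $F$ onto $F_b$. Since $\tr\sum_bP_b\geq Nm/4$ and $\dim F\lesssim m$, there is an $f\in F$ with $\|f\|=1$ and $\sum_b\langle P_bf,f\rangle\gtrsim N$. For $u:=\sum_bE_bP_bf$ this means that $\langle u,\zeta\otimes f\rangle\gtrsim N$. By \eqref{eq:bump}, \eqref{eq:d}, \eqref{eq:piece} and $\sum_b|v|_{s,I_b}^2\lesssim\|v\|_s^2$, we conclude that
\[
NW^{s-1/2}\lesssim\|u\|_{-s}\lesssim\kappa^{1/2}\delta^{s-1/2}N^{1/2}.
\]
Hence $\kappa^{1/2}\gtrsim N^s$.
\end{proof}

For linears, the sum of consecutive $g_j$ in \eqref{eq:lin} telescopes. This gives a second obstruction, which is due to locality in the $y$-direction.

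\begin{theorem}\label{thm:linear}
If $\ell=1$ and $\bm R$ has radius $r$, then $\kappa(\bm R)\gtrsim n^{2s}/r^2$.
\end{theorem}
\begin{proof}
Define $G_j\in\Ss'$ by $G_j(\hat\phi_{ij})=(-1)^i\zeta(x_i)$ for all $i$, and by zero on the other nodal functions. Let $\tilde b_j$ be a Lipschitz function that is supported in row $j$ and orthogonal to the linears there, with $\langle\tilde b_j,b_j\rangle=1$ and $|\tilde b_j|+W|\tilde b_j'|\lesssim W^{-1}$. For $m/3\leq j\leq2m/3$ and $j':=j+2r+1$, put
\[
u:=\zeta\otimes(\tilde b_{j+1}+\dots+\tilde b_{j'}),\qquad\text{so that}\quad\|u\|_s\lesssim r^{1/2}W^{-s}.
\]
By \eqref{eq:lin} and $h|\zeta'|\lesssim n^{-1}$, the functional $\langle u,\cdot\rangle-(G_j-G_{j'})$ takes values $O(n^{-1})$ on $O(rn)$ of the normalized hats, and vanishes on the others. Each normalized hat has $L_2$-norm $\eqsim n^{1/2}$. So it has a dual bubble function, supported in one triangle, with $L_2$-norm $\lesssim n^{-1/2}$ and $H^1$-norm $\lesssim h^{-1}n^{-1/2}$. Representing the functional by these bubbles shows that its $*$-norm is $\lesssim r^{1/2}h^{-s}n^{-1}\leq r^{1/2}W^{-s}$. Hence $\|G_j-G_{j'}\|_*\lesssim r^{1/2}W^{-s}$.

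The functions $RG_j$ and $RG_{j'}$ have their nonzero nodal values on different horizontal lines. Therefore
\[
|RG_j|_{s,X}\leq|R(G_j-G_{j'})|_{s,X}\lesssim r^{1/2}W^{-s}.
\]
Let $G:=\sum_{m/3\leq j\leq2m/3}G_j$. On each horizontal line only $O(r)$ of the $RG_j$ are nonzero, and so
\begin{equation}\label{eq:RG}
\|RG\|_s\lesssim|RG|_{s,X}\lesssim rn^{1/2}W^{-s}.
\end{equation}

Next, let $\gamma_j:=\max(0,1-|6j/m-3|)$, and for even $i$ let $v_i:=\sum_j\gamma_j(\hat\phi_{ij}-\hat\phi_{i+1,j})$. Then $\|v_i\|\lesssim n$. The marginal $f:=\mar v_i=2\sum_j(\gamma_{j-1}-\gamma_j)b_j$ does not depend on $i$, and $\|f\|\lesssim h^{1/2}$. Let $z_i$ equal $f(y)/(x_{i+1}-x_i)$ for $x_i<x<x_{i+1}$, and zero elsewhere. Then $\|z_i\|\lesssim1$ and $\mar(v_i-z_i)=0$.

Take $\epsilon_i=1$ for $\eqsim n$ even indices with $\zeta(x_i)=\zeta(x_{i+1})=1$, take $\epsilon_i=-1$ for equally many with $\zeta(x_i)=\zeta(x_{i+1})=0$, and put $v:=\sum_i\epsilon_iv_i$. Then $G(v)\gtrsim n^2$. We apply Lemma~\ref{lem:norms}(b) to the functions $\epsilon_i(v_i-z_i)$, and to the single function $\sum_i\epsilon_iz_i$. This gives
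\[
\|v\|_{-s}\lesssim h^sn^{3/2}+W^sn^{1/2}\lesssim h^sn^{3/2}.
\]
So $\|G\|_*\gtrsim n^{1/2}h^{-s}$, and \eqref{eq:R} and \eqref{eq:RG} yield $\kappa^{1/2}\gtrsim n^s/r$.
\end{proof}

\subsection{Symmetric positive definite scaling matrices}
Let $\bm R$ be SPD. We associate with it a scalar symbol, although it need not be translation invariant.

Let $Y$ be the space of continuous piecewise polynomials in $y$ of degree $\ell$ on the $m$ rows, and let $F_0:=F\cap Y^\perp$. By Lemma~\ref{lem:mar}, $\dim F_0\eqsim n$. For $\varphi\colon\R\to F_0$, viewed as a function of $(x,y)$ and with Fourier transform $\hat\varphi$ in $x$, we set
\[
\|\varphi\|_{(\tau)}^2:=\int_\R(W^{-1}+|\omega|)^{2\tau}\|\hat\varphi(\omega)\|^2\,d\omega.
\]
We define an operator $\mathsf K$ on $L_2(\R;F_0)$ by
\[
\langle\mathsf K\varphi,\varphi'\rangle:=h^{-s}\langle K(\zeta\varphi),\zeta\varphi'\rangle.
\]
It is symmetric, positive semi-definite and of finite rank. It has a continuous kernel $\mathsf k(x,x')\in\mathcal L(F_0,F_0)$, supported in $X\times X$. The symbol is the even function
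\[
p(\omega):=\frac1{W\dim F_0}\iint\tr\mathsf k(x,x')\,e^{-i\omega(x-x')}\,dx\,dx'.
\]

\begin{lemma}\label{lem:symbol}
It holds that $|\langle\mathsf K\varphi,\varphi'\rangle|\lesssim\|\varphi\|_{(s/2)}\|\varphi'\|_{(s/2)}$, and
\begin{align}
0\leq p(\omega)&\lesssim(W^{-1}+|\omega|)^s&&(\omega\in\R),\label{eq:pup}\\
p(\omega)&\gtrsim\kappa^{-1/2}\omega^s&&(C/W\leq\omega\leq c/h).\label{eq:plow}
\end{align}
\end{lemma}
\begin{proof}
Interpolation between orders $0$ and $1$ gives $\|\zeta\varphi\|_s\lesssim\|\varphi\|_{(s)}$. The trace of $v\in\Ss$ on a vertical grid line is in $Y$. So in $\langle v,\zeta\varphi'\rangle$ we may subtract from $v$, on each column, its trace on the left side of that column. What remains has $L_2(Q)$-norm $\lesssim h^s|v|_{s,X}$. Taking $v=K(\zeta\varphi)$, we infer that
\begin{equation}\label{eq:s0}
|\langle\mathsf K\varphi,\varphi'\rangle|\lesssim\|\zeta\varphi\|_s\|\zeta\varphi'\|\lesssim\|\varphi\|_{(s)}\|\varphi'\|_{(0)}.
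\end{equation}
The first claim follows by symmetry and interpolation.

For $f\in F_0$, let $u_f:=\zeta\cos(\omega\,\cdot)\otimes f$ and $\tilde u_f:=\zeta\sin(\omega\,\cdot)\otimes f$. Then $Wh^sp(\omega)$ is the mean, over an orthonormal basis of $F_0$, of $\langle Ku_f,u_f\rangle+\langle K\tilde u_f,\tilde u_f\rangle$. Thus the first inequality in \eqref{eq:s0} gives \eqref{eq:pup}.

For \eqref{eq:plow}, note that $X_0$ contains $N\eqsim W\omega$ periods of the cosine. In each period we take intervals $I_b$ and $I_b'$ of length $\varepsilon/\omega$, centred at the maximum and the minimum. For $\|f\|=1$, put $v:=\sum_b(E_{I_b}f-E_{I_b'}f)$. By Lemma~\ref{lem:mar},
\[
|\langle u_f,E_{I_b}f\rangle-1|\lesssim\varepsilon^2,\qquad|\langle u_f,E_{I_b'}f\rangle+1|\lesssim\varepsilon^2.
\]
We fix $\varepsilon$ so small that $\langle u_f,v\rangle\geq N$. Furthermore, $\|v\|^2\lesssim N\omega$, $\|v\|_{-s}\lesssim\omega^{-s}\|v\|$ by Lemma~\ref{lem:norms}(b), and $\|v\|_s\lesssim h^{-s}\|v\|$ by the inverse inequality. The Cauchy--Schwarz inequality for $\bm R$, together with \eqref{eq:d}, now gives
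\[
N^2\leq\langle Ku_f,u_f\rangle\,d(v,v)\lesssim\langle Ku_f,u_f\rangle\,\kappa^{1/2}h^{-s}\omega^{1-s}N.
\]
This proves \eqref{eq:plow}.
\end{proof}

\begin{theorem}\label{thm:spd}
If $\bm R$ is SPD and has radius $r$, then $\kappa(\bm R)\gtrsim(n/r)^{s(2-s)}$.
\end{theorem}
\begin{proof}
The kernel $\mathsf k$ vanishes for $|x-x'|>\delta$. So $q(\omega):=p(\omega)\sin(\delta\omega)/(\delta\omega)$ is an even entire function of exponential type at most $2\delta$. By \eqref{eq:pup}, $|q|\lesssim\delta^{-s}$ on $\R$. Bernstein's inequality \cite[Ch.~11]{Boa54} states that on $\R$ such a function satisfies $\sup|q''|\leq(2\delta)^2\sup|q|$. Since $q'(0)=0$ and $q(0)\lesssim W^{-s}$, we obtain
\[
p(\omega)\lesssim W^{-s}+\delta^{2-s}\omega^2\qquad(|\omega|\leq1/\delta).
\]
Take $\omega:=W^{-s/2}\delta^{s/2-1}$. Then $W\omega$ is large, $\delta\omega$ is small, and the two terms on the right are equal. By \eqref{eq:plow}, $\kappa^{1/2}\gtrsim(W\omega)^s=(W/\delta)^{s(2-s)/2}$.
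\end{proof}

\begin{remark}\label{rem:basis}
Let a new basis of $\Ss$ be obtained from $\Phi$ by a matrix $\bm C$ of radius $r$. The product $(\bm C^\top\bm B\bm C)(\bm C^\top\bm A\bm C)$ of the two stiffness matrices in this basis has spectral condition number $\kappa(\bm C\bm C^\top)$. So Theorem~\ref{thm:spd} shows that no choice of a local basis restores the result of \cite{SvV21}.
\end{remark}

Finally, we admit local solves. The proof bounds a weighted variation of $p$ by the trace norm of a commutator, an idea that comes from the theory of Hankel operators \cite{Pel03}.

\begin{theorem}\label{thm:rank}
If $\bm R$ is SPD and has total radius $k$, then $\kappa(\bm R)\gtrsim(k^{-1}\log n)^2$.
\end{theorem}
\begin{proof}
For $a\in X$, let $\mathsf 1_a$ denote multiplication by the indicator function of $\{x>a\}$, and let $\mathsf C_a:=\mathsf 1_a\mathsf K-\mathsf K\mathsf 1_a$. We first show that $\rank\mathsf C_a\lesssim kn$.

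Let $Q_a$ be the closed rectangle formed by the cells in rows $j_0+1,\dots,m-j_0$ that meet $\{x\in\supp\zeta:x\leq a\}$. Let $\bm P$ be the coordinate projector onto its nodes. If $\bm X$ has radius $r$, then every nonzero entry of $[\bm P,\bm X]:=\bm P\bm X-\bm X\bm P$ has one index among the $O(rn)$ nodes of $Q_a$ that are within $r$ cells of its boundary. So $\rank[\bm P,\bm X]\lesssim rn$, for every $r$. This rank is subadditive under sums and products of matrices, and is unchanged by inversion. Hence $\rank[\bm P,\bm R]\lesssim kn$.

The vector $\langle\zeta(\Id-\mathsf 1_a)\varphi,\Phi\rangle$ is fixed by $\bm P$, whereas $\bm P\langle\zeta\mathsf 1_a\varphi',\Phi\rangle$ is supported on a fixed set of $O(n)$ nodes. Therefore
\[
\rank\big(\mathsf 1_a\mathsf K(\Id-\mathsf 1_a)\big)\leq\rank\big((\Id-\bm P)\bm R\bm P\big)+O(n)\lesssim kn.
\]
The operator $\mathsf C_a$ is the difference of $\mathsf 1_a\mathsf K(\Id-\mathsf 1_a)$ and its adjoint, which proves the claim.

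The indicator function of a half line is a multiplier of $H^\tau(\R)$ for $0\leq\tau<\frac12$ \cite[Ch.~1, \S11]{LM72}. By scaling, $\mathsf 1_a$ is uniformly bounded with respect to $\|\cdot\|_{(s/2)}$. So by Lemma~\ref{lem:symbol}, the bilinear form of $\mathsf C_a$ is uniformly bounded in that norm. Its singular value decomposition writes the kernel $\mathsf c_a$ of $\mathsf C_a$ as a sum of $O(kn)$ terms $\varphi(x)\otimes\varphi'(x')$ with $\|\varphi\|_{(-s/2)}\|\varphi'\|_{(-s/2)}\lesssim1$. Put
\[
p_a(\omega):=\iint\tr\mathsf c_a(x,x')\,e^{-i\omega(x-x')}\,dx\,dx'.
\]
Applying the Cauchy--Schwarz inequality to each of these terms, we find that
\[
\int_\R|p_a(\omega)|(W^{-1}+|\omega|)^{-s}\,d\omega\lesssim kn.
\]

Since $\int_X\mathsf c_a(x,x')\,da=(x-x')\mathsf k(x,x')$, we have $p'=-i(W\dim F_0)^{-1}\int_Xp_a\,da$. It follows that $\int_\R|p'(\omega)|(W^{-1}+|\omega|)^{-s}d\omega\lesssim k$. We now integrate by parts, and bound the boundary terms by \eqref{eq:pup}. With \eqref{eq:plow}, this gives
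\[
\kappa^{-1/2}\log n\lesssim s\int_{C/W}^{c/h}p(\omega)\omega^{-s-1}\,d\omega\lesssim1+\int_{C/W}^{c/h}|p'(\omega)|\omega^{-s}\,d\omega\lesssim k.\qedhere
\]
\end{proof}

\section{Construction of optimal scaling matrices on the torus}
Let $\Gamma=(\R/\mathbb Z)^2$ be divided into $n^2$ equal columns and $n\geq3$ equal rows, with all diagonals parallel, and let $\ell\geq3$. This mesh contains an $n$-block. We rescale the cells to unit squares. Up to a factor that is common to all norms, and that does not affect $\kappa$, the squared $H^1$-norm becomes
\[
\|u\|^2+n^4\|\partial_xu\|^2+n^2\|\partial_yu\|^2.
\]
For a periodic array $a=(a_{ij})$, let $\hat a(\xi,\eta)$ be its unitary discrete Fourier transform, with $|\xi|,|\eta|\leq\pi$. We use the weights
\[
w_0:=1+n^2|\xi|+n|\eta|,\qquad w_1:=n^2|\xi|+n,\qquad w_2:=n^2.
\]

For a fixed, compactly supported Lipschitz function $\varphi$ on $\R^2$, we set
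\[
S_\varphi a:=\sum_{i,j}a_{ij}\varphi(\cdot-(i,j)),\qquad S_\varphi'u:=\big(\langle u,\varphi(\cdot-(i,j))\rangle\big)_{ij}.
\]
These operators satisfy the following estimates.
\begin{itemize}
\item[(S)] $\|S_\varphi a\|_s\lesssim\|w_\tau^s\hat a\|$ holds for $\tau=2$. It holds for $\tau=1$ if $\sum_i\varphi(x-i,y)$ does not depend on $x$, and for $\tau=0$ if in addition $\sum_{i,j}\varphi(x-i,y-j)$ is constant.
\item[(S$'$)] $\|w_\tau^s\widehat{S_\varphi'u}\|\lesssim\|u\|_s$ holds for $\tau=0$. It holds for $\tau=1$ if $\int\varphi=0$, and for $\tau=2$ if $\mar\varphi=0$.
\end{itemize}
Indeed, for $s=0$ both are clear, so by interpolation it suffices to take $s=1$. Under the first condition in (S), $\partial_xS_\varphi a$ is locally bounded by horizontal differences of $a$. Under both conditions, $\nabla S_\varphi a$ is locally bounded by horizontal and vertical differences. For (S$'$), Poincar\'e's inequality bounds $\langle u,\varphi\rangle$ by a local norm of $\nabla u$ if $\int\varphi=0$, and of $\partial_xu$ if $\mar\varphi=0$. One applies this to $\varphi$, to $\varphi-\varphi(\cdot-(1,0))$, which has zero marginal, and to $\varphi-\varphi(\cdot-(0,1))$, which has zero integral.

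\subsection{A basis that isolates the mismatch}
The next theorem gives a local basis in which the $H^s$- and $H^{-s}$-norms are dual to each other in all components but one. We use lifting steps in the sense of \cite{Swe98}, and the correction of dual functions from \cite{SvV19,SvV21}.

\begin{theorem}\label{thm:basis}
There are functions $\psi_1,\dots,\psi_{\ell^2}$, independent of $n$, whose integer translates form a basis of $\Ss$. The transformation matrix $\bm C$ from this basis to $\Phi$ and its inverse have bounded radius. For $v=\sum_\alpha S_{\psi_\alpha}a_\alpha$,
\[
\|v\|_s^2\eqsim\sum_\alpha\|w_{\tau_\alpha}^s\hat a_\alpha\|^2,\qquad
\|v\|_{-s}^2\eqsim\sum_\alpha\|w_{\tau_\alpha'}^{-s}\hat a_\alpha\|^2,
\]
where $(\tau_\alpha,\tau_\alpha')$ equals $(0,0)$ for $\alpha=1$, $(1,1)$ for $2\leq\alpha\leq\ell$, $(2,1)$ for $\alpha=\ell+1$, and $(2,2)$ for $\alpha>\ell+1$.
\end{theorem}
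Here the $\ell^2$ new basis functions of a cell are numbered by the $\ell^2$ nodes in the corresponding translate of $[0,1)^2$.
\begin{proof}
We work on the infinite grid and periodize afterwards. Let $\Lambda$ be the hat function on $[-1,1]$. For $2\leq\alpha\leq\ell+1$, let $\beta_\alpha(t):=t^{\alpha-1}(1-t)$ on $[0,1]$, extended by zero. Put $f_1:=\Lambda$ and $f_\alpha:=\beta_\alpha-(\int\beta_\alpha)\Lambda$. The translates of $f_1,\dots,f_\ell$, respectively of $f_1,\dots,f_{\ell+1}$, form bases of the continuous piecewise polynomials of degree $\ell$, respectively $\ell+1$. Their coefficient functionals are local.

For $\alpha\leq\ell$, let $\psi_\alpha$ be the nodal interpolant of $\Lambda\otimes f_\alpha$. Then
\begin{equation}\label{eq:rowsum}
\sum_i\psi_\alpha(x-i,y)=f_\alpha(y),\qquad\text{and hence}\qquad\mar\psi_\alpha=f_\alpha.
\end{equation}
Let $Z$ be the span of the $\ell^2-\ell$ nodal functions with nodes in $(0,1)\times[0,1)$. The translates of $\psi_1,\dots,\psi_\ell$ and of any basis of $Z$ form a basis of $\Ss$ with local coefficient functionals.

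Consider the cubic bubble of the triangle on the lower side of the unit square, multiplied by $y^{\ell-3}$. It lies in $Z$, and its marginal is $\frac16t^{\ell-2}(1-t)^3$. By the proof of Lemma~\ref{lem:mar}, also $\beta_2,\dots,\beta_\ell$ are marginals of functions in $Z$. So $Z$ has a basis $z_{\ell+1},\dots,z_{\ell^2}$ with $\mar z_{\ell+1}=\beta_{\ell+1}$.

Let $\psi_{\ell+1}:=z_{\ell+1}-(\int\beta_{\ell+1})\psi_1$, so that $\mar\psi_{\ell+1}=f_{\ell+1}$. For $\alpha>\ell+1$, the marginal of $z_\alpha$ is a finite combination of translates of $f_1,\dots,f_{\ell+1}$. Subtracting from $z_\alpha$ the same combination of vertical translates of $\psi_1,\dots,\psi_{\ell+1}$ gives a function $\psi_\alpha$ with $\mar\psi_\alpha=0$. These changes are triangular and local, so $\bm C^{\pm1}$ have bounded radius.

The upper bound for $\|v\|_s$ now follows from (S). The upper bound for $\|v\|_{-s}$ follows from (S$'$) and $\langle v,u\rangle=\sum_\alpha\langle a_\alpha,S_{\psi_\alpha}'u\rangle$.

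Represent the coefficient functional of $\psi_\alpha$ on $\Ss$ by some $\theta_\alpha\in C_c^\infty(\R^2)$. Since the translates of $\psi_1$ sum to one, $\int\theta_\alpha=0$ for $\alpha\geq2$. For $\alpha>\ell$, \eqref{eq:rowsum} shows that the functional vanishes on all functions in $\Ss$ that do not depend on $x$. It is then a functional of $\partial_xv$ on a bounded rectangle of cells. So we can take $\theta_\alpha$ to be the $x$-derivative of a function in $C_c^\infty(\R^2)$, which gives $\mar\theta_\alpha=0$. Applying (S$'$) to $a_\alpha=S_{\theta_\alpha}'v$ proves the lower bound for $\|v\|_s$.

For the remaining bound we need other dual functions. Let $\tilde f_1,\dots,\tilde f_{\ell+1}\in C_c^\infty(\R)$ have translates that are biorthogonal to those of $f_1,\dots,f_{\ell+1}$. Adding
\[
\Lambda-\sum_{\alpha,j}\langle\Lambda,f_\alpha(\cdot-j)\rangle\tilde f_\alpha(\cdot-j)
\]
to $\tilde f_1$ preserves biorthogonality and achieves $\sum_j\tilde f_1(\cdot-j)=1$. With $P:=\sum_\alpha S_{\theta_\alpha}S_{\psi_\alpha}'$, we put
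\[
\tilde\theta_\alpha:=\theta_\alpha+(\Id-P)(\Lambda\otimes\tilde f_\alpha)\quad(\alpha\leq\ell+1),\qquad\tilde\theta_\alpha:=\theta_\alpha\quad(\alpha>\ell+1).
\]
The range of $\Id-P$ is orthogonal to $\Ss$, so these are again dual functions. From the marginals of the $\psi_\alpha$ we read off that $P(1\otimes\tilde f_\alpha)=\sum_i\theta_\alpha(\cdot-(i,0))$. Hence
\[
\sum_i\tilde\theta_\alpha(x-i,y)=\tilde f_\alpha(y)\qquad(\alpha\leq\ell+1).
\]
So (S) holds for $\tilde\theta_\alpha$ with $\tau=\tau_\alpha'$. Testing $v$ with $\sum_\alpha S_{\tilde\theta_\alpha}e_\alpha$, where $\hat e_\alpha:=w_{\tau_\alpha'}^{-2s}\hat a_\alpha$, gives the lower bound for $\|v\|_{-s}$.
\end{proof}

\begin{remark}\label{rem:parallel}
For $\ell=1$ and parallel diagonals, the same proof applies with only $f_1$ and $\psi_1$, and there is no exceptional component. So on this mesh the lumped mass matrix gives $\kappa\lesssim1$. Some condition on the diagonals is therefore needed in the lower bounds for linears.
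\end{remark}

\subsection{Implementation}
For a function $\rho(\xi)\neq0$, let $\bm\rho$ be the matrix that multiplies $\hat a_{\ell+1}$ by $\rho$ and leaves the other components unchanged. It acts as a one-dimensional filter along each row. We take
\[
\bm R:=\bm C\bm\rho\bm C^\top.
\]
Then $\bm R^\top\bm B\bm R\bm A$ is similar to $\bm\rho^\top(\bm C^\top\bm B\bm C)\bm\rho(\bm C^\top\bm A\bm C)$. Since $w_1/w_2=|\xi|+n^{-1}$, Theorem~\ref{thm:basis} gives
\begin{equation}\label{eq:mu}
\kappa(\bm R)\lesssim\frac{\max(1,\sup\mu^2)}{\min(1,\inf\mu^2)},\qquad\mu(\xi):=\frac{|\rho(\xi)|}{(|\xi|+n^{-1})^s}.
\end{equation}

\begin{theorem}\label{thm:sharp}
For the mesh of this section and $\ell\geq3$, there is an $r_0=r_0(\ell)$ such that for $r_0\leq r\leq n$,
\begin{align*}
\inf\{\kappa(\bm R):\bm R\text{ has radius }r\}&\eqsim(n/r)^{2s(1-s)},\\
\inf\{\kappa(\bm R):\bm R^{-1}\text{ has radius }r\}&\eqsim(n/r)^{2s},\\
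\inf\{\kappa(\bm R):\bm R\text{ is SPD and has radius }r\}&\eqsim(n/r)^{s(2-s)}.
\end{align*}
Moreover, there is an SPD matrix $\bm R$ of total radius $\lesssim\log n$ with $\kappa(\bm R)\lesssim1$.
\end{theorem}
\begin{proof}
The lower bounds are Theorems~\ref{thm:local}, \ref{thm:inverse} and~\ref{thm:spd}. If $\rho^{\pm1}$ is a trigonometric polynomial of degree $r'$, then $\bm R^{\pm1}$ has radius $r'+O(1)$. So we may use degree $r':=r-r_0+1\eqsim r$.

For $0<\gamma<2$, consider the sum of Fej\'er kernels
\[
T_\gamma(\xi):=\sum_{1\leq2^j\leq r'}2^{j\gamma}\Big(\frac{\sin(2^{j-1}\xi)}{2^j\sin(\xi/2)}\Big)^2,
\]
which has degree less than $r'$. The squared quotient is $\lesssim\min(1,(2^j\xi)^{-2})$, and it is $\gtrsim1$ for $2^j|\xi|\leq\pi$. Hence $T_\gamma(\xi)\eqsim(|\xi|+r^{-1})^{-\gamma}$.

For the first statement, take $\rho:=n^{-s}+(1-e^{i\xi})T_{1-s}$. Both terms have nonnegative real part, so $|\rho|$ is equivalent to the sum of their moduli. Thus $\mu\eqsim1$ for $|\xi|\leq n^{-1}$ and for $|\xi|\geq r^{-1}$. In between, the weighted arithmetic-geometric mean inequality gives
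\[
1\gtrsim\mu\eqsim(n|\xi|)^{-s}+(r|\xi|)^{1-s}\geq(r/n)^{s(1-s)}.
\]
For the second statement, take $\rho:=1/T_s$, for which $1\lesssim\mu\lesssim(n/r)^s$.

For the third, take the positive function $\rho:=n^{-s}+(1-\cos\xi)T_{2-s}$. Again $\mu\eqsim1$ outside the range $n^{-1}\leq|\xi|\leq r^{-1}$, and within it
\[
1\gtrsim\mu\eqsim(n|\xi|)^{-s}+(r|\xi|)^{2-s}\geq(r/n)^{s(2-s)/2}.
\]
In each case \eqref{eq:mu} gives the claimed upper bound.

For the last statement we use geometrically spaced poles, in the spirit of \cite{New64}:
\[
\rho:=n^{-s}+\sum_{1\leq2^j\leq n}2^{-js}\frac{1-\cos\xi}{4^{-j}+1-\cos\xi}.
\]
Splitting the sum at $2^j|\xi|=1$ shows that $\rho\eqsim(|\xi|+n^{-1})^s$, so that $\mu\eqsim1$. Each of the $O(\log n)$ terms is the product of a matrix of bounded radius and the inverse of such a matrix.
\end{proof}

\section{Edge-graded meshes}
Let $\Gamma=\partial[0,1]^3$ and $s=\frac12$, with the single layer and the stabilized hypersingular operator. For fixed $\beta>1$, we give each face the tensor grid generated by the points $\frac12(i/M)^\beta$, $0\leq i\leq M$, and their mirror images. We bisect the cells in any way if $\ell\geq2$, and in a checkerboard pattern if $\ell=1$.

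Let $n:=\lceil M^{1-1/\beta}\rceil$. The columns with $n\leq i\leq2n$ have widths $\eqsim n^{\beta-1}M^{-\beta}\eqsim(nM)^{-1}$. The rows with $M/2\leq j\leq M$ have heights $\eqsim M^{-1}$. So for large $M$ the mesh contains an $n$-block. Theorems~\ref{thm:local}--\ref{thm:spd} and Remark~\ref{rem:basis} give the following result, with constants that depend also on $\beta$.

\begin{corollary}
On these meshes, the consistent mass matrix and, when invertible, the lumped mass matrix give $\kappa\gtrsim M^{1-1/\beta}$. Any $\bm R$ of fixed radius gives $\kappa\gtrsim M^{(1-1/\beta)/2}$, and for $\ell=1$ even $\kappa\gtrsim M^{1-1/\beta}$. In any basis that is obtained from $\Phi$ by a transformation of fixed radius, the product of the two stiffness matrices has spectral condition number $\gtrsim M^{3(1-1/\beta)/4}$.
\end{corollary}

A fixed number of the Richardson steps from \cite{SvV21} produces a matrix of fixed radius, and so falls under the second statement.

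\section{Conclusion}
Shape regularity cannot be dropped from the result of \cite{SvV21}, even if the diagonal scaling is replaced by an arbitrary local matrix, or by the inverse of one. One block of thin triangles, with alternating diagonals if $\ell=1$, forces the condition number to grow like a power of the aspect ratio. For $\ell\geq3$ we found the best possible exponents, and showed that an SPD scaling built from local products and solves needs exactly a logarithmic total radius on the model mesh.

The lower bounds concern preconditioners of the form $\bm R^\top\bm B\bm R$ on a single ansatz space. They do not cover a second space for the opposite order operator, additive terms as in \cite{SvV19,SvV20}, or sparse matrices with long-range couplings. We have not proved Theorem~\ref{thm:rank} for nonsymmetric $\bm R$, and we do not claim that the exponent $2$ in it, or any of the bounds for $\ell\leq2$, is sharp.

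\end{document}
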